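\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Intercept Shifts Inflate Probit Slopes:\\ The Sign of the Incidental Parameter Bias at Fixed $T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-effects binary regression recalibrates each unit's predictions by an intercept shift, and then chooses the slopes that fit best after recalibration. With a fixed number $T$ of observations per unit, those slopes are biased. For the probit model, the direction of the bias beyond two periods has been inferred from numerical work, which has not always agreed, and from expansions as $T\to\infty$. We determine it at fixed $T$. With one regressor, the probability limit of the fixed-effects probit estimator has the sign of the true nonzero slope and a strictly larger magnitude. This holds for all $T\le 8$, with arbitrary fixed effects and only a finite, nonzero within-unit variance for the regressor. It holds for every $T$ when the true probabilities lie between $0.0014$ and $0.9986$. With several regressors, the coefficient vector is lengthened in an information metric. The proof uses an exact formula for the expected score and an ordering of leave-one-out probabilities for weighted Bernoulli sums.
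\end{abstract}

\section{Problem Description}

Binary predictions are often corrected group by group, by moving an intercept. In election work, for instance, the scores of a precinct's voters are shifted on the logit scale until they add up to its vote total. \citet{ro} justify this ``logit shift'' as an approximation to conditioning on the total, with an error inversely proportional to the total's variance. The shift is also the maximum likelihood estimate of the group's intercept. A fixed-effects regression therefore performs it once for every group, and a small error that always points the same way does not average out. This is the incidental parameter problem of \citet{ns}.

The logit model has a remedy, since exact conditioning on the totals removes the intercepts. The probit model has no such sufficient statistic. Suppose that units $i=1,\dots,N$ are observed in periods $t=1,\dots,T$. Given the regressors $X_{it}$ and the fixed effect $\alpha_i$, the outcomes are independent, with
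\begin{equation}\label{eq:model}
\mathbb{P}(W_{it}=1\mid X_i,\alpha_i)=\Phi(\alpha_i+X_{it}'\beta_0).
\end{equation}
The fixed-effects estimator $\hat\beta$ maximizes the likelihood over $\beta$ and all the $\alpha_i$. An analyst who reports it needs to know whether it overstates or understates $\beta_0$.

\citet{heckman} simulated this model with $T=8$ and reported small biases, which were read as pointing toward zero. \citet{greene} revisited the question and found large biases away from zero. Exact calculations are available for two periods, where the logit estimator converges to $2\beta_0$ \citep{andersen,abrevaya} and the probit limit is explicit in simple designs \citep{arellano}. For longer panels, the theory rests on expansions in $1/T$ \citep{hn,fvw}. The closest result is that of \citet{fv}, who showed that the leading term of the probit bias is a positive definite matrix-weighted average of $\beta_0$. That term does not determine the sign at any specified $T$. We know of no earlier theorem that does so for general designs with $T\ge3$.

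This note provides one. We first express the bias through the residuals that remain after an intercept shift. We then sign their expected association with the true index and draw the consequences for $\hat\beta$. We close with some exact calculations and with the case that the theorem leaves open.

\section{Fixed effects as a recalibration}

Write $\varphi$ for the standard normal density and $S=1-\Phi$. Put
\[
a=\frac{\varphi}{\Phi},\qquad b=\frac{\varphi}{S},\qquad H=a+b=\frac{\varphi}{\Phi S},\qquad r=\frac{H'}{H}.
\]
Consider one unit. It has true indices $\theta_t=\alpha+X_t'\beta_0$ and independent outcomes $W_t\sim\text{Bern}(p_t)$, where $p_t=\Phi(\theta_t)$. For a shift $\delta$ we always write $u_t=\theta_t+\delta$. The \emph{probit shift} $\hat\delta$ is the maximum likelihood shift, that is, the zero of the strictly decreasing function
\begin{equation}\label{eq:shift}
G(\delta)=\sum_t H(u_t)\{W_t-\Phi(u_t)\}.
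\end{equation}
We set $\hat\delta=+\infty$ if all outcomes are $1$, and $\hat\delta=-\infty$ if all are $0$.

Now multiply the indices by a scalar, maximize the log-likelihood over the shift, and differentiate in the scalar at $1$. The derivative is
\[
m(W)=\sum_t\theta_t\,H(\theta_t+\hat\delta)\{W_t-\Phi(\theta_t+\hat\delta)\},
\]
with $m(W)=0$ when the outcomes are all equal. If $\E\,m>0$, the recalibrated scores look too flat on average, and the likelihood favors steeper slopes than the true ones.

For the logit link the analogue of $H$ is identically $1$, and Eq.~\ref{eq:shift} gives the logit shift. For the probit link, the weights $H(\theta_t+\hat\delta)$ are correlated with the residuals that they multiply. Moreover, the sign cannot be established one total at a time, because some totals pull toward zero (Section~\ref{sec:ill}).

\section{The probit shift inflates the slope}

\subsection{Preliminaries}

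By Eq.~\ref{eq:shift}, the event $\{\hat\delta>\delta\}$ says that the weighted Bernoulli sum $\sum_tH(u_t)W_t$ exceeds a fixed threshold. Define
\[
\kappa_t(\delta)=\Cov\big(W_t,\ \mathbf 1\{\hat\delta>\delta\}\big).
\]
Since $G(\hat\delta)=0$, we may subtract any common number from the multipliers $\theta_t$ in $m(W)$, even one that depends on $\hat\delta$. This freedom gives a family of exact formulas.

\begin{theorem}\label{thm:identity}
Let $c:\mathbb R\to\mathbb R$ be bounded and locally Lipschitz. Put
\[
\psi_t(\delta)=\{\theta_t-c(\delta)\}H(u_t),\qquad
\Psi(\delta)=\sum_t\psi_t(\delta)\{p_t-\Phi(u_t)\}.
\]
If $\hat\delta_K$ is the point of $[-K,K]$ nearest to $\hat\delta$, then
\[
\E\,m=\lim_{K\to\infty}\left\{\E\,\Psi(\hat\delta_K)+\int_{-K}^K\sum_t\kappa_t(\delta)\,\psi_t'(\delta)\,d\delta\right\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

The functions $\kappa_t$ are irregular step functions. Apart from their signs, we need only the following ordering.

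\begin{theorem}\label{thm:order}
For every $\delta$, the $\kappa_t(\delta)$ are nonnegative and not all zero. If $u_s\ge u_t\ge0$, then
\[
\frac{\kappa_s(\delta)}{1-p_s}\ \ge\ \frac{\kappa_t(\delta)}{1-p_t}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

Theorem~\ref{thm:identity} uses the integration by parts behind Hoeffding's covariance formula. Theorem~\ref{thm:order} adapts to unequal $p_t$ the classical fact that heavier inputs to a threshold function have more influence \citep[see][]{odonnell}. It plays the part that the leave-one-out Poisson-Binomial bounds play in \citet{ro}. The new step is a choice of $c$ that makes both terms in Theorem~\ref{thm:identity} nonnegative.

\subsection{Main Results}

Call $(\theta_1,\dots,\theta_T)$ \emph{admissible} if at least one of the following holds:
\begin{itemize}
\item[(a)] $T\le8$;
\item[(b)] at most seven indices exceed $1.9$, and at most seven are below $-1.9$;
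\item[(c)] all indices lie in $[-3,3]$.
\end{itemize}
Condition (a) does not restrict the indices. Conditions (b) and (c) do not restrict $T$.

\begin{theorem}\label{thm:score}
If the indices are admissible and not all equal, then $\E\,m>0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:score}.\end{proof}

The inequality holds unit by unit, so it survives any dependence between the fixed effects and the regressors. Let $Q(\beta)$ be the expectation of one unit's log-likelihood after it has been maximized over the intercept.

\begin{theorem}\label{thm:main}
Fix $T\ge2$, and let the units be independent and identically distributed according to Eq.~\ref{eq:model}, with $\beta_0\ne0$. Suppose that $\E\sum_t(X_t-\bar X)(X_t-\bar X)'$ is finite and nonsingular, where $\bar X$ is the unit's mean. If $T>8$, suppose also that the true indices are almost surely admissible. Then, as $N\to\infty$, $\hat\beta$ converges in probability to the unique maximizer $\beta_\infty$ of $Q$, and the following hold.
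\begin{enumerate}
\item With one regressor, $\beta_\infty/\beta_0>1$.
\item With any number of regressors,
\[
\beta_0'\,\mathcal I\,(\beta_\infty-\beta_0)>0
\qquad\text{and}\qquad
\beta_\infty'\mathcal I\beta_\infty>\beta_0'\mathcal I\beta_0,
\]
where $\mathcal I=-\int_0^1\nabla^2Q\{\beta_0+s(\beta_\infty-\beta_0)\}\,ds$ is positive definite.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The case $T=8$ is the one simulated by \citet{heckman} and reexamined by \citet{greene}. At that length, no distribution of the fixed effects and of a finite-variance scalar regressor can produce an asymptotic bias toward zero.

\section{Illustrations}\label{sec:ill}

Let all units share an intercept $\alpha$ and a scalar regressor with $\sum_tX_t=0$ and $\sum_tX_t^2=1$. At $\beta=0$, a unit with total $D\notin\{0,T\}$ has fitted index $z_D=\Phi^{-1}(D/T)$ and profile score $H(z_D)\sum_tX_tW_t$. To first order in $\beta_0$, this score has mean $\beta_0H(\alpha)\varphi(z_D)T/(T-1)$ given $D$. At $\beta_0=0$, the mean profile information given $D$ is $\varphi(z_D)H(z_D)-r(z_D)^2/(T-1)$. The implicit function theorem yields
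\begin{equation}\label{eq:weak}
\lim_{\beta_0\to0}\frac{\beta_\infty}{\beta_0}
=\frac{\sum_{D=1}^{T-1}\pi_D\,T H(\alpha)\varphi(z_D)}
{\sum_{D=1}^{T-1}\pi_D\,\{(T-1)\varphi(z_D)H(z_D)-r(z_D)^2\}},
\end{equation}
where the $\pi_D$ are Binomial$(T,\Phi(\alpha))$ probabilities. Table~\ref{tab:weak} gives some values.

\begin{table}[ht]\centering
\begin{tabular}{lcccc}\toprule
 & $T=2$ & $T=3$ & $T=4$ & $T=8$\\\midrule
$\alpha=0$ & 2.00 & 1.48 & 1.30 & 1.12\\
$\alpha=1$ & 2.27 & 1.68 & 1.47 & 1.20\\\bottomrule
\end{tabular}
\caption{Inflation of a weak slope, from Eq.~\ref{eq:weak}.}\label{tab:weak}
\end{table}

For $T=2$ the ratio is $2H(\alpha)/H(0)$, which is unbounded in $\alpha$. Theorem~\ref{thm:main} therefore has no universal upper counterpart. For $T=8$ and $\alpha=0$, the $D=1$ term of the numerator is $0.994$ times that of the denominator. Such units favor a slope below the truth, and inflation appears only after averaging over totals.

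\section{Discussion}

Under the conditions of Theorem~\ref{thm:main}, the fixed-effects probit estimator is inconsistent whenever the true coefficient is nonzero. With one regressor it nevertheless recovers the sign in large samples, and it gives an upper bound on the magnitude. A correction for the bias must shrink it.

The result falls short of complete generality. It does not cover a unit that has $T\ge9$, some index outside $[-3,3]$, and eight or more indices beyond $1.9$ in absolute value on the same side. We expect Theorem~\ref{thm:score} to hold there too, but have not proved it. Admissibility is used only in Appendix~\ref{app:toward}. With several regressors, the theorem does not sign the bias of each coefficient separately. It also requires strictly exogenous regressors, and so excludes lagged outcomes.

\appendix

\section{Properties of the Normal Hazard}

We use the facts that $0<b'<1$ and $b''>0$ on $\mathbb R$ \citep{sampford}. Thus $\mu(u)=b(u)-u$, the mean excess of a standard normal variable over $u$, is positive, decreasing and convex. The continued fraction for Mills' ratio gives $u/(u^2+2)<\mu(u)<1/u$ for $u>0$. Since $a(u)=b(-u)$, the function $H$ is even and convex. Hence $r$ is odd and is nonnegative on $[0,\infty)$. Also
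\[
r=\mu-a,\qquad r'(u)=b'(u)+b'(-u)-1,\qquad b'=b\mu .
\]

\begin{lemma}\label{lem:r}
For $u\ge0$:
\begin{enumerate}
\item[(i)] $r'(u)<\min\{\tfrac13,\ \tfrac12e^{-u^2/2}\}$, and so $r(u)\le u/3$;
\item[(ii)] $r(u)\le\min\{\tfrac13,\ 1/u,\ 0.01+0.3u,\ 0.09+0.2u\}$, and $r(u)<\tfrac14$ if $u\le1$;
\item[(iii)] $\mu(u)\le0.798-0.171u$ if $u\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Because $b'$ increases, on any interval $[v,w]$ we have
\[
b'(v)+b'(-w)-1\ \le\ r'\ \le\ b'(w)+b'(-v)-1 .
\]
The table below uses standard values of $\varphi$ and $\Phi$. Its fifth column is this upper bound, rounded up, on the interval ending at that row.
\begin{center}
\begin{tabular}{ccccrc}\toprule
$u$ & $r(u)$ & $b'(u)$ & $b'(-u)$ & $r'\le$ & $\tfrac12e^{-u^2/2}\ge$\\\midrule
0 & 0 & .6366 & .6366 & & \\
0.25 & .0677 & .6875 & .5786 & .325 & .484\\
0.50 & .1319 & .7315 & .5138 & .311 & .441\\
0.75 & .1894 & .7691 & .4437 & .283 & .377\\
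1.00 & .2375 & .8009 & .3703 & .245 & .303\\
1.25 & .2746 & .8278 & .2970 & .199 & .228\\
1.50 & .2999 & .8505 & .2274 & .148 & .162\\
1.75 & .3139 & .8696 & .1654 & .098 & .108\\
2.00 & .3180 & .8857 & .1135 & .052 & .067\\
2.25 & .3143 & .8994 & .0733 & .013 & .039\\
2.50 & .3051 & .9110 & .0444 & $-.015$ & 0\\
3.00 & .2787 & .9294 & .0133 & $-.026$ & 0\\\bottomrule
\end{tabular}
\end{center}
This proves (i) on $[0,3]$. Now let $u\ge3$. The number $1-b'(u)$ is the variance of the excess over $u$. A variable with a decreasing density on $[0,\infty)$ is a scale mixture of uniform variables, so its variance is at least one third of its squared mean. Thus $1-b'(u)\ge\mu(u)^2/3>0.2/u^2$. Since $u^3\varphi(u)$ decreases on this range,
\[
b'(-u)=a(u)\{a(u)+u\}\le1.01\,u\varphi(u)<0.13/u^2 .
\]
So $r'(u)<0$, which completes (i).

The lower bounds on $r'$ show that $r$ increases on $[0,1.75]$. The upper bounds then give $r\le0.314+0.25(0.052+0.013)<1/3$ everywhere. They also give $r(u)-0.3u\le0.25(0.025+0.011)<0.01$. On $[0,1.25]$, each tabulated value of $r$ is below the value of $0.09+0.2u$ in the preceding row, and beyond $1.25$ that line exceeds $1/3$. Also $r<\mu<1/u$ and $r(1)<1/4$. This proves (ii). Part (iii) follows by convexity from $\mu(0)<0.798$ and $\mu(3)<0.284$.
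\end{proof}

\section{Proofs of Theorems \ref{thm:identity} and \ref{thm:order}}\label{app:prelim}

\paragraph{Theorem \ref{thm:identity}.}
Let
\[
M(\delta)=\sum_t\psi_t(\delta)\{W_t-\Phi(u_t)\}=\Psi(\delta)+\sum_t\psi_t(\delta)(W_t-p_t).
\]
If $\hat\delta$ is finite, then $M(\hat\delta)=m(W)$ because $G(\hat\delta)=0$. If all outcomes are $1$, then $M(K)=\sum_t\{\theta_t-c(K)\}a(\theta_t+K)\to0$, and the case of all zeros is symmetric. There are finitely many outcome vectors, so $\E M(\hat\delta_K)\to\E\,m$. Now substitute
\[
\psi_t(\hat\delta_K)=\psi_t(-K)+\int_{-K}^K\psi_t'(\delta)\,\mathbf 1\{\hat\delta>\delta\}\,d\delta
\]
and use $\E(W_t-p_t)=0$. \qed

\paragraph{Theorem \ref{thm:order}.}
Call $t$ pivotal if changing $W_t$ changes whether $\hat\delta>\delta$, and let $P_t$ be the probability of this. The event $\{\hat\delta>\delta\}$ is increasing, so $\kappa_t=p_t(1-p_t)P_t\ge0$. It contains the vector of ones but not the vector of zeros, so some $P_t$ is positive.

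Suppose $s\ne t$ and $u_s\ge u_t\ge0$, so that $H(u_s)\ge H(u_t)$. Given the other $T-2$ outcomes, the event either is already decided or takes one of three forms:
\[
\{W_s=W_t=1\},\qquad \{W_s=1\},\qquad \{W_s+W_t\ge1\}.
\]
Let these forms arise with probabilities $f_1,f_2,f_3$. Then
\[
P_s=p_tf_1+f_2+(1-p_t)f_3,\qquad P_t=p_sf_1+(1-p_s)f_3 .
\]
Hence $p_sP_s-p_tP_t=p_sf_2+(p_s-p_t)f_3\ge0$, which is the claim. \qed

\section{Proof of Theorem \ref{thm:score}}\label{app:score}

\subsection{The centering function}

For $s\ge0$, let
\[
\gamma_*(s)=\min\Big\{\frac12,\frac2{s^2}\Big\},\qquad
\Gamma(s)=\int_s^\infty\gamma_*=
\begin{cases}2-s/2,&s\le2,\\ 2/s,&s\ge2.\end{cases}
\]
Take $\gamma=\gamma_*$ if (a) or (b) holds, and $\gamma\equiv1/2$ otherwise.

Write $u=\theta+\delta$. Let $\xi(\theta,\delta)$ be the mean of a standard normal variable restricted to the interval between $\theta$ and $u$, with $\xi(\theta,0)=\theta$. Define
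\[
\eta(\theta,\delta)=
\begin{cases}
\xi(\theta,\delta),& u\delta\ge0,\\[2pt]
\theta+\int_\theta^u\gamma(|s|)\,ds,& u\delta<0 .
\end{cases}
\]
In the second case $u$ lies between $\theta$ and $0$. The normal density then increases from $\theta$ toward $u$, so $\xi$ is at least halfway from $\theta$ to $u$, while $\eta$ is at most halfway. Consequently
\begin{equation}\label{eq:eta}
\delta\,(\xi-\eta)\ge0,
\end{equation}
and, for $\delta\neq0$, the function $\eta(\cdot,\delta)$ has a nonnegative jump at $\theta=-\delta$. Put
\[
\rho(\theta,\delta)=\exp\Big\{-\int_0^\theta\eta(\tau,\delta)\,d\tau\Big\},\qquad
w(\theta,\delta)=H(u)\rho(\theta,\delta),
\]
and let $c(\delta)$ be the mean of the $\theta_t$ under the weights $w(\theta_t,\delta)$. The function $\eta$ is piecewise $C^1$ with locally bounded derivatives, and is continuous across $\delta=0$. So $c$ is bounded and locally Lipschitz.

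\paragraph{The first term of Theorem~\ref{thm:identity}.}
For $\delta\ne0$, let $R(\theta)=\{\Phi(u)-\Phi(\theta)\}/\rho(\theta,\delta)$. It has the sign of $\delta$, and $\partial_\theta\log|R|=\eta-\xi$. By Eq.~\ref{eq:eta}, $R$ is nonincreasing. Since $c$ is the $w$-weighted mean,
\[
\Psi(\delta)=-\sum_t(\theta_t-c)\,w(\theta_t,\delta)\{R(\theta_t)-R(c)\}\ge0 .
\]
Also $\Psi(0)=0$. It remains to show that $I(\delta)=\sum_t\kappa_t\psi_t'$ is positive for almost every $\delta$.

\subsection{Reduction to an inequality between two points}

Fix $\delta$ outside the finite set consisting of $0$, the $-\theta_t$, and the possible values of $\hat\delta$. Let $g(\theta)=-\partial_\delta\log w(\theta,\delta)$. Away from $\theta=-\delta$,
\[
g'(\theta)=\partial_\delta\eta-r'(u),
\]
and at $\theta=-\delta$ the function $g$ has the same nonnegative jump as $\eta$.

When $u\delta<0$, we have $\partial_\delta\eta=\gamma(|u|)\ge\frac12e^{-u^2/2}$. When $u\delta>0$,
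\begin{equation}\label{eq:dxi}
\partial_\delta\eta=\frac{\varphi(u)\,|u-\xi|}{|\Phi(u)-\Phi(\theta)|}\ \ge\ \frac{\varphi(u)}{2\max\varphi}\ \ge\ \tfrac12e^{-u^2/2},
\end{equation}
where the maximum is over the interval between $\theta$ and $u$. Here we used that a nonnegative variable with density at most $L$ has mean at least $1/(2L)$. By Lemma~\ref{lem:r}(i), $g$ is strictly increasing. Therefore the weighted covariance $V=\Cov_w(\theta,g)=-c'(\delta)$ is positive, and
\[
I(\delta)=\sum_t\kappa_tH(u_t)\{(\theta_t-c)\,r(u_t)+V\}.
\]

The reflection $(\theta,\delta,W)\mapsto(-\theta,-\delta,1-W)$ preserves $I$ and each of (a)--(c), and sends $c$ to $-c$. So we may assume that $c+\delta\ge0$. If $u_t<0$, then $\theta_t<c$ and $r(u_t)\le0$, so the expression in braces is positive.

On $\{t:u_t>0\}$, Theorem~\ref{thm:order} writes $\kappa_t/S(\theta_t)$ as a nonnegative combination of indicators of nonempty sets $U=\{t:\theta_t\ge\tau_0\}$, with $\tau_0+\delta>0$. The $\kappa_t$ are not all zero, so it suffices to prove, for each such $U$, that
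\[
J=\sum_{t\in U}S(\theta_t)H(u_t)\{(\theta_t-c)\,r(u_t)+V\}>0 .
\]
This is immediate if $c\le\min_U\theta_t$. Otherwise $U$ contains at least two distinct indices, as we now assume.

\paragraph{Removing the indices below $U$.}
Suppose some indices lie outside $U$. Rescale the weights so that $U$ has mass $P$ and its complement has mass $1-P$. Recompute $c$ and $V$, and call the resulting sum $J(P)$. The weighted means of $\theta$ and $g$ are affine and increasing in $P$, and that of $\theta g$ is affine. Thus $V$ is concave in $P$, and so is $J(P)$. At $P=0$ we have $c<\min_U\theta_t$ and $V\ge0$, so $J(0)\ge0$. Hence $J(P)\ge PJ(1)$.

It is therefore enough to treat the case in which all weight lies on $U$. From now on $c$, $V>0$, $\E_w$ and $\Cov_w$ refer to $U$ alone, and $u>0$ throughout.

\paragraph{The two-point inequality.}
Let $q(\theta)=S(\theta)/\rho(\theta,\delta)$. We check below that $q$ is decreasing and strictly convex on $\{u>0\}$. With $Z(\theta)=q(\theta)r(u)+q(c)g(\theta)$,
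\[
\frac{J}{\sum_{t\in U}w(\theta_t,\delta)}=\Cov_w(\theta,Z)+\{\E_wq-q(c)\}\,V .
\]
The last term is positive by Jensen's inequality. Moreover,
\[
Z(\tau)-Z(c)=\{q(\tau)-q(c)\}\,r(\tau+\delta)+q(c)\int_c^\tau\partial_\delta\eta\,d\theta .
\]
The covariance is nonnegative if $(\tau-c)\{Z(\tau)-Z(c)\}\ge0$ for every index $\tau$ in $U$. So it remains to prove, for these $\tau$, that
\begin{equation}\label{eq:chord}
r(\tau+\delta)\left|\frac{q(\tau)}{q(c)}-1\right|\ \le\ \left|\int_c^\tau\partial_\delta\eta\,d\theta\right| .
\end{equation}

\subsection{Positive shifts}

Let $\delta>0$. On $\{u>0\}$, $\rho$ is a constant multiple of $\Phi(u)-\Phi(\theta)$, and the constant does not affect Eq.~\ref{eq:chord}. So we may write $q=1+\ell$, where
\[
\ell=\frac{S(u)}{\Phi(u)-\Phi(\theta)},\qquad n=b(u)\,\ell,\qquad z=u-\xi>0 .
\]
With primes denoting derivatives in $\theta$,
\[
\ell'=-\ell\{\mu(u)+z\},\qquad n'=-nz,\qquad\partial_\delta\eta=nz .
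\]
The derivative $z'$ is the variance of the restricted normal variable. Its distance from $u$ is a nonnegative log-concave variable with mean $z$, and such a variable has variance at most its squared mean \citep{bp}. Thus
\[
\ell''=\ell\{(\mu+z)^2-\mu'-z'\}>0,
\]
and $q$ is decreasing and strictly convex.

Let $\theta_+=\max(\theta,0)$. Since $b$ increases, Eq.~\ref{eq:dxi} gives
\begin{equation}\label{eq:nz}
nz\ \ge\ \frac{\varphi(u)}{2\varphi(\theta_+)}\ \ge\ \frac{S(u)}{2S(\theta)}=\frac{\ell}{2(1+\ell)} .
\end{equation}
Use subscripts for values at $\theta=\tau$ and $\theta=c$; for example, $b_\tau=b(\tau+\delta)$. Put $Y=|n_\tau-n_c|$. Then Eq.~\ref{eq:chord} reads
\[
r_\tau|\ell_\tau-\ell_c|\le(1+\ell_c)Y .
\]

If $\tau<c$, integrating Eq.~\ref{eq:nz} gives $\ell_c(c-\tau)\le2(1+\ell_c)Y$. Also $b'<1$ and $r(u)\le u/3<b(u)/3$. Hence
\[
r_\tau(\ell_\tau-\ell_c)=\frac{r_\tau}{b_\tau}\{Y+\ell_c(b_c-b_\tau)\}\le\tfrac13\{Y+2(1+\ell_c)Y\}\le(1+\ell_c)Y .
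\]
If $\tau>c$, then on $[c,\tau]$, Eq.~\ref{eq:nz} gives
\[
-\ell'=\ell\mu+\frac{nz}{b}\le\Big\{2\mu(0)+\frac1{b(0)}\Big\}(1+\ell_c)\,nz<3(1+\ell_c)\,nz ,
\]
since $\mu(0)=b(0)=\sqrt{2/\pi}$. Integrate and use $r_\tau\le1/3$.

\subsection{Negative shifts}\label{app:toward}

Let $\delta<0$, so that $0<u<\theta$. Here $\partial_\delta\eta=\gamma(u)$ and
\[
\sigma(\theta):=-(\log q)'(\theta)=b(\theta)-\eta=\mu(\theta)+\int_u^\theta\gamma .
\]
This is positive and decreasing in $\theta$, so $q$ is decreasing and strictly convex. Let $d=\Gamma-\mu$. Lemma~\ref{lem:r}(iii) and $\mu(\theta)<1/\theta$ give
\begin{equation}\label{eq:d}
1.6\,d(\theta)\ge1.92-0.53\,\theta\quad(\theta\le2),\qquad d(\theta)\ge1/\theta\quad(\theta\ge2).
\end{equation}
If $\gamma=\gamma_*$, then $\sigma=\Gamma(u)-d(\theta)$. If $\gamma\equiv\frac12$, then $\theta\le3$ and $\sigma\le1.785-u/2$. In both cases $\sigma\le\Gamma(u)$ and $\gamma\ge\gamma_*$.

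\paragraph{Indices above the mean.}
Let $\tau>c$, and write $v=c+\delta$ and $u=\tau+\delta$. It suffices to show that
\[
r(u)\Big\{1-\exp\Big(-\int_v^u\Gamma\Big)\Big\}\le\int_v^u\gamma_* .
\]
If $u\le1$, this follows from $r<1/4$ and $\Gamma\le2$.

If $u>1$, put $v_1=\max(v,1)$ and $\epsilon=v_1-v$. Then $\int_v^{v_1}\Gamma=\frac32\epsilon+\frac14\epsilon^2$, which is at most $-\log(1-\frac32\epsilon)$ when $\epsilon<2/3$. For all $\epsilon$, the expression in braces is therefore at most $\frac32\epsilon+\int_{v_1}^u\Gamma$. Now $\frac32\epsilon\,r(u)\le\epsilon/2=\int_v^{v_1}\gamma_*$. For $1\le s\le u$,
\[
r(u)\Gamma(s)\le\min\{\tfrac13,\tfrac1s\}\,\Gamma(s)\le\gamma_*(s).
\]
Adding the two parts proves the inequality.

\paragraph{Indices below the mean.}
Let $\tau<c$, $\Delta=c-\tau$ and $u=\tau+\delta$. Let $\bar\sigma$ be the average of $\sigma$ on $[\tau,c]$, and $\bar\gamma$ the average of $\gamma$ on $[u,u+\Delta]$. Equation~\ref{eq:chord} reads $r(u)(e^{\bar\sigma\Delta}-1)\le\bar\gamma\Delta$. Because $e^y-1\le y/(1-y/2)$ for $0\le y<2$, it suffices that
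\begin{equation}\label{eq:pade}
\bar\sigma\Big\{\frac{r(u)}{\bar\gamma}+\frac\Delta2\Big\}\le1 .
\end{equation}
We will use the following consequence of the AM--GM inequality, for positive $A,B,C,k$:
\begin{equation}\label{eq:amgm}
CB+kA\le2\sqrt{kC}\quad\Longrightarrow\quad(B-k\Delta)(A+C\Delta)\le1 .
\end{equation}

\emph{The case $\gamma\equiv\frac12$.} Condition (c) gives $\tau\le3-\Delta$. By Lemma~\ref{lem:r}(iii),
\[
\bar\sigma\le0.798-0.171\Big(\tau+\frac\Delta2\Big)+\frac{\tau-u}2\le1.785-\frac u2-0.41\Delta .
\]
Take $B=1.785-u/2$, $k=0.41$, $A=2(0.01+0.3u)$ and $C=\frac12$. Then $CB+kA\le0.9007<\sqrt{0.82}$, and Eq.~\ref{eq:pade} follows.

\medskip
\emph{The case $\gamma=\gamma_*$.} We first show that
\begin{equation}\label{eq:Delta}
\Delta\le1.6\,d(\tau).
\end{equation}
If $c\le1.9$, then $\Delta\le1.9-\tau$, and Eq.~\ref{eq:d} suffices. Otherwise at most seven indices exceed $c$. This holds under (b) because $c>1.9$, and under (a) because $\tau$ is itself an index below $c$.

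Write $w(\theta)$ for $w(\theta,\delta)$, and let
\[
\lambda(\theta)=-\partial_\theta\log w=\theta+\Gamma(\theta)-\Gamma(\theta+\delta)-r(\theta+\delta).
\]
Since $\gamma_*$ is nonincreasing and $r'<1/3$, we have $\lambda'\ge2/3$. Since $\Gamma+r\le2$, we have $\lambda(\tau)\ge\tau+\Gamma(\tau)-2\ge0$. Put
\[
y_1=\lambda(\tau)\Delta+\tfrac13\Delta^2,\qquad y_2=\lambda(\tau)\Delta+\tfrac23\Delta^2 .
\]
Then $w(c)\le w(\tau)e^{-y_1}$ and $\lambda(c)\Delta\ge y_2$. As $c$ is the weighted mean,
\[
\Delta\,w(\tau)\le\sum_{\theta_t>c}(\theta_t-c)\,w(\theta_t)\le7\,w(c)\max_{s>0}se^{-\lambda(c)s}=\frac{7\,w(c)}{e\,\lambda(c)} .
\]
Hence $y_2e^{y_1}\le7/e<2.58$.

Suppose that Eq.~\ref{eq:Delta} fails. If $\tau\ge2$, then $\Delta>1.6/\tau$, and
\[
y_1\ge1.6-\frac{3.2}\tau+\frac{4.05}{\tau^2}>0.96,\qquad
y_2\ge1.6-\frac{3.2}\tau+\frac{4.9}{\tau^2}>1 .
\]
If $\tau\le2$, then $\Delta>\Delta_0=1.92-0.53\tau$, and $y_2\ge y_1\ge\Delta_0(\tau/2+\Delta_0/3)$. The last expression is concave in $\tau$ and exceeds $1$ at $\tau=0$ and at $\tau=2$. In both cases $y_2e^{y_1}>e^{0.96}>2.61$, a contradiction. This proves Eq.~\ref{eq:Delta}.

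It follows that
\[
\bar\sigma\le\sigma(\tau)=\Gamma(u)-d(\tau)\le\Gamma(u)-\tfrac58\Delta ,
\]
so we take $B=\Gamma(u)$ and $k=\frac58$ in Eq.~\ref{eq:amgm}. Let $\hat r=\min\{0.09+0.2u,\frac13\}\ge r(u)$. There are four cases.
\begin{enumerate}
\item If $u+\Delta\le2$, then $1/\bar\gamma=2$. With $A=2\hat r$ and $C=\frac12$,
\[
CB+kA=1-\frac u4+\frac54\hat r\le1.1125<\sqrt{1.25}=2\sqrt{kC}.
\]
\item If $u\le2<u+\Delta$, then $\bar\gamma$ is at least the average of $\gamma_*$ on $[2,u+\Delta]$, which is $1/(u+\Delta)$. With $A=\hat ru$ and $C=\hat r+\frac12$, we need
\[
1-\frac u4+2\hat r+\frac{\hat ru}8\le\sqrt{1.25+2.5\hat r}.
\]
On $[0,73/60]$, where $\hat r$ is linear, the left side is convex and the right side is concave. At the endpoints the two sides are $1.18<1.214$ and, to three decimals, $1.413<1.443$. Beyond $73/60$ the left side decreases and the right side is constant.
\item If $2\le u\le2.6$, then $1/\bar\gamma=u(u+\Delta)/2$ and $r\le\frac13$. With $A=u^2/6$ and $C=\frac12+\frac u6$, convexity in $u$ gives
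\[
CB+kA=\frac1u+\frac13+\frac{5u^2}{48}\le1.43<1.44\le2\sqrt{kC}.
\]
\item If $u\ge2.6$, use the same value of $\bar\gamma$ and $r\le1/u$. The left side of Eq.~\ref{eq:pade} is at most
\[
\Big(\frac2u-\frac58\Delta\Big)\Big(\frac u2+\Delta\Big)\le1+\Delta\Big(\frac2u-\frac{5u}{16}\Big)\le1 .
\]
\end{enumerate}

This establishes Eq.~\ref{eq:chord} in every case, so $I(\delta)>0$ for all but finitely many $\delta$. Since $\Psi\ge0$, Theorem~\ref{thm:identity} gives $\E\,m\ge\int I(\delta)\,d\delta>0$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $L(\beta)\le0$ be the supremum of a unit's log-likelihood over its intercept. If the outcomes are all equal, then $L\equiv0$. Otherwise $L$ is smooth, and for any vector $v$,
\[
-v'\nabla^2L(\beta)\,v=\min_{h\in\mathbb R}\sum_tj_t(X_t'v-h)^2 ,
\]
where each $j_t$ is a value of $b'$ and so lies in $(0,1)$. The right side is at most $\sum_t\{(X_t-\bar X)'v\}^2$, and it is positive unless $X_t'v$ is constant in $t$. Also $|L(0)|\le T\log2$, and $\|\nabla L(0)\|$ is at most a constant depending on $T$ times $\sum_t\|X_t-\bar X\|$.

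By dominated convergence, $Q=\E L$ is finite and twice continuously differentiable, and derivatives pass under the expectation. Every outcome vector has positive conditional probability, so the rank assumption makes $\nabla^2Q$ negative definite.

For $v\ne0$, with positive probability there are periods $s,t$ such that $X_s'v>X_t'v$, $W_s=0$ and $W_t=1$. On that event $L(kv)\to-\infty$ as $k\to\infty$. By Fatou's lemma, $Q(kv)\to-\infty$. The strictly concave function $Q$ thus has a unique maximizer $\beta_\infty$.

The estimator maximizes the average of $N$ independent copies of $L$. When concave objectives converge pointwise in probability to a limit with a unique maximizer, their maximizers exist with probability tending to one and converge to it \citep[Theorem 2.7]{nm}. Hence $\hat\beta\to\beta_\infty$ in probability.

By the envelope theorem and $G(\hat\delta)=0$, we have $\beta_0'\nabla L(\beta_0)=m(W)$. Its mean given $(X,\alpha)$ is zero if the indices are all equal, and is otherwise positive by Theorem~\ref{thm:score}. The second case has positive probability by the rank assumption. Since $\nabla Q(\beta_\infty)=0$,
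\[
0<\beta_0'\nabla Q(\beta_0)=\beta_0'\,\mathcal I\,(\beta_\infty-\beta_0).
\]
With one regressor, $\mathcal I$ is a positive number, which gives part 1. In general,
\[
\beta_\infty'\mathcal I\beta_\infty-\beta_0'\mathcal I\beta_0
=2\beta_0'\mathcal I(\beta_\infty-\beta_0)+(\beta_\infty-\beta_0)'\mathcal I(\beta_\infty-\beta_0)>0,
\]
which gives part 2. \qed

\end{document}
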